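# Data Requirement for Rooting a Species Tree: When One Site per Locus Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the root of a species tree can be found from short loci when substitution is time-reversible and there is neither a molecular clock nor an outgroup. Under the multispecies coalescent, we show that single-site pattern frequencies determine the rooted topology of every species tree if and only if the rate matrix is not of equal-input type. Thus any transition/transversion bias reveals the root, whereas the Jukes–Cantor model can hide it completely. Two linked sites suffice under every reversible model. We give reconstruction algorithms for both cases, and a lower bound that matches their data requirement for short loci up to a logarithmic factor in the number of species.

## 1 Introduction

We study the problem of locating the root of a species tree on $n$ species from $m$ loci of $k$ sites each. The gene trees follow the multispecies coalescent [2], and the sites evolve on them according to a time-reversible Markov chain. For the Jukes–Cantor chain, Dasarathy, Nowak and Roch [1] showed that distances computed from the concatenated alignment are additive on the species tree. Their algorithm, METAL, needs only $k=1$ and $m$ of order $f^{-2}$, where $f$ is the shortest branch length. Without a molecular clock, however, it returns an *unrooted* tree. This may look unavoidable, since by Felsenstein's pulley principle [3] reversible substitution carries no information about the root of a gene tree. We ask whether it really is.

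The coalescent is known to reveal the root when the data are richer. The distribution of unrooted gene tree topologies determines it for $n\ge5$, but not for $n\le 4$ [4]. The closest result to ours is due to Dasarathy, Mossel, Nowak and Roch [5]. They showed that unrooted gene trees *with branch lengths* determine the root for $n\ge3$, and gave a sequence-based algorithm whose guarantee requires $k$ to grow as a power of $1/f$. Allele frequencies in large population samples have also been used [9]. For site patterns with one sequence per species, the results we know of either assume a clock or an ultrametric tree [1], [6], [7], or recover only the unrooted tree [1], [7], [8].

We make two contributions. First, we characterize when the rooted topology is identifiable from loci of any fixed length. We define a number $\eta\ge0$ that vanishes exactly for equal-input rate matrices, such as Jukes–Cantor. If $\eta=0$ and $k=1$, the coalescent obeys a pulley principle of its own and the root is not identifiable. In every other case it is identifiable, for all $n\geq 3$ and all parameter values, and without knowledge of the rate matrix. In particular, if $\eta>0$, the site pattern frequencies of the concatenated alignment already determine the root.

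Second, we find the data requirement. If the mutation rates per coalescent unit are of order $\mu$ and $1\le k\le\mu^{-2}$, the number of loci needed is of order
$$
\frac{1}{f^{2}\,\mu^{4}\,k\,(\eta^{2}+k-1)},\tag{1}
$$
up to a factor $\log n$. So in this range the number of loci falls *quadratically* with their length.

## 2 Preliminaries and Notation

We use the model of [1], with a general reversible rate matrix.

### 2.1 The Species Tree

The species tree $S$ is a rooted binary tree with $n\ge3$ labelled leaves. Each branch $e$ has a length $\tau_e>0$ in coalescent units and a mutation rate $\mu_e>0$ per coalescent unit. Above the root there is a population of infinite duration with its own rate. No relation among these numbers is assumed, so population sizes and mutation rates are arbitrary.

We write $\mu_L$ and $\mu_U$ for the smallest and largest rates, and $\Delta$ for the largest $\tau$-distance between two leaves. Throughout, $f>0$ is a lower bound on the lengths of the internal branches. The notation $((A,B),C)$ means that $C$ is the outgroup among the leaves $A,B,C$. These rooted triples determine the rooted topology of $S$, which can be assembled from them in polynomial time [14].

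### 2.2 The Multispecies Coalescent and the Gene Trees

At each locus, one lineage starts at each leaf and moves towards the root. Any two lineages in the same population merge at rate 1. A lineage accumulates length at rate $\mu_e$ while it is in branch $e$. We write $\delta_{XY}$ for the distance between leaves $X$ and $Y$ in the resulting gene tree. Different loci are independent. We will use the standard fact that the lineages of a subset of the leaves follow the same process on the restricted species tree.

### 2.3 Observation Model and the Inference Problem

Let $Q$ be an irreducible rate matrix on $q\geq 2$ states, reversible with respect to $\pi$, and normalized to have mean rate 1. Given the gene tree, the $k$ sites of a locus evolve independently. Each starts from $\pi$ and has transition matrix $e^{\delta Q}$ along an edge of length $\delta$. We write $\chi_X^j$ for the state of site $j$ at leaf $X$. The goal is to recover the rooted topology of $S$.

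The eigenvalues of $-Q$ are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{q-1}$. The corresponding eigenfunctions $\phi_0=1,\phi_1,\dots,\phi_{q-1}$ are chosen orthonormal in $L^2(\pi)$. We put
$$\Lambda\triangleq\lambda_{q-1}\mu_U,\qquad D\triangleq1+2\Lambda .$$

For $r\ne s$, the *exchangeability* $\rho_{rs}\triangleq Q_{rs}/\pi_s$ is symmetric in $r$ and $s$. The matrix $Q$ is *equal-input* if all exchangeabilities coincide. We measure the departure from this case by
$$
\eta^2\triangleq\sum_{s}\ \sum_{r,u\ne s}\pi_r\pi_u\,(\rho_{sr}-\rho_{su})^2 .
$$
By the symmetry of $\rho$, we have $\eta=0$ exactly when $Q$ is equal-input. This covers Jukes–Cantor, F81 and all two-state models. Kimura's model with transition/transversion rate ratio $\kappa$ has $\eta=4|\kappa-1|/(\kappa+2)$.

## 3 Main Results

We treat single sites first, then linked sites, and finally the number of loci required.

### 3.1 One Site: The Equal-Input Assumption Holds

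The unrooted version of $S$ is obtained by suppressing the root and adding the lengths of its two branches.

**Theorem 1.** *Suppose that $\eta=0$ and that all populations, including the one above the root, have the same mutation rate. Then the distribution of a single site depends on $S$ only through that rate and the unrooted version of $S$ with its branch lengths.*

The root can therefore be moved to any branch without changing the law of the data, so no number of single-site loci will find it. The unrooted output of METAL is the best possible at $k=1$.

The proof, in Appendix A, uses the classical reversibility of the Wright–Fisher diffusion under equal-input mutation. Li, Shiga and Yao [10] showed that this reversibility fails for other mutation processes. Their result does not imply that the root is then identifiable. We see only one sequence per species, and the unknown lengths and rates might absorb the asymmetry. We show next that they never do.

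### 3.2 One Site: The Equal-Input Assumption Does Not Hold

For distinct leaves $X,Y,Z$ and a state $s$, define the $q\times q$ matrices
$$
P_{XY}(r,u)=\mathbb P[\chi_X=r,\ \chi_Y=u],\qquad P^{s}_{XYZ}(r,u)=\mathbb P[\chi_X=r,\ \chi_Y=s,\ \chi_Z=u].
$$
The matrix $P_{XY}$ is invertible (see (6) below). Set
$$
K_Y^s\triangleq P_{XY}^{-1}\,P^s_{XYZ}\,P_{YZ}^{-1},\qquad
\Gamma_Y\triangleq\Big(\sum_s\big\|K_Y^s-(K_Y^s)^{\top}\big\|_{\rm F}^2\Big)^{1/2}.\tag{2}
$$
Exchanging $X$ and $Z$ transposes $K^s_Y$. So a triple has three such statistics, one for each choice of the middle leaf $Y$.

On a fixed gene tree all three vanish; symmetry relations of this kind are known phylogenetic invariants [12]. Under the coalescent with $\eta>0$, exactly one of them vanishes.

**Theorem 2.** *For every species tree and every triple with topology $((A,B),C)$,*
$$
\Gamma_C=0\qquad\text{and}\qquad \Gamma_A,\ \Gamma_B\ \ge\ \alpha_1\triangleq\frac{\sqrt{\pi_{\min}}\,\lambda_1e^{-3D}}{4D^8}\;\eta\,\mu_L^2\,\min\{f,1\}.
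$$
*In particular, if $\eta>0$, the distribution of a single site determines the rooted topology of $S$.*

The equality says that $A$ and $B$ become exchangeable once their terminal branches are equalized, an idea also used in [5], [8]. The new part is the inequality, proved in Appendix B. Roughly, eigenfunctions that decay at different speeds put different weights on the coalescence time of $A$ and $B$. We express the resulting discrepancy as a covariance of two increasing functions, which cannot cancel.

**Remark.** Suppose the state at each leaf $X$ is passed through an arbitrary invertible stochastic matrix $N_X$, representing for instance sequencing error or a shift in base composition. Then $K_Y^s$ becomes $N_Y^{-1}\big(\sum_r N_Y(r,s)K_Y^r\big)N_Y^{-\top}$. These matrices are all symmetric if and only if the original ones are, so the root remains identifiable.

### 3.3 Two Linked Sites

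Give site $j$ the score $W^j_{XY}\triangleq P_{XY}^{-1}(\chi_Y^j,\chi_X^j)$. For two sites of the same locus, define
$$
\Xi_Y\triangleq\operatorname{Cov}\big(W^1_{XY},\,W^2_{YZ}\big).\tag{3}
$$
For Jukes–Cantor, if $d$ denotes the idealized METAL distance of [1], this is
$$
\Xi_Y=16\,e^{\frac43(d_{XY}+d_{YZ})}\operatorname{Cov}\big(\mathbf 1\{\chi^1_X\ne\chi^1_Y\},\ \mathbf 1\{\chi^2_Y\ne\chi^2_Z\}\big).
$$
Covariances of METAL distances were studied in [13] to quantify estimation error. The next result, proved in Appendix C, shows that they also locate the root.

**Theorem 3.** *For every $Q$, every species tree and every triple with topology $((A,B),C)$,*
$$
\Xi_A=\Xi_B\le\Xi_C-\alpha_2,\qquad\text{where}\quad \alpha_2\triangleq\frac{(\operatorname{tr}Q)^2}{2D^4}\,\mu_L^2\,(1-e^{-f}).
$$

By Theorems 1–3, loci of length $k$ identify the rooted topology of every species tree if and only if $\eta>0$ or $k\ge2$.

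### 3.4 The Data Requirement

These results suggest the following procedure, which uses no knowledge of $Q$ or of the parameters of $S$. Given a target error probability $\epsilon\in(0,1)$, it chooses an outgroup in each triple and then assembles the triples.

* **If $k=1$,** compute (2) from the empirical pattern frequencies, and choose the leaf with the smallest value.
* **If $k\ge2$,** use the first sites of half of the loci to estimate the matrices $P_{XY}$, and hence the scores. Arrange the other loci in pairs. For each pair, let $U_{XY}$ be the difference between the two loci of the average estimated $XY$-score over the first $\lfloor k/2\rfloor$ sites. Define $U'_{YZ}$ likewise from the next $\lfloor k/2\rfloor$ sites, and put $V_Y=\frac12U_{XY}U'_{YZ}$. Split the pairs into $\lceil8\log(2n^3/\epsilon)\rceil$ equal groups, and estimate $\Xi_Y$ by the median of the group averages of $V_Y$. Choose the leaf with the largest estimate.

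To state the guarantee, fix $M\ge2$ and assume that $\pi_s\ge1/M$ and $1/M\le\rho_{rs}\le M$ for all $r\neq s$. For $f,\mu\in(0,1]$, let $\mathcal S(n,f,\mu)$ be the class of species trees on $n$ leaves that have internal branches of length at least $f$, all rates in $[\mu,M\mu]$, and $\mu\Delta\le M$. The last condition keeps the sequences away from saturation. The constants $C_1,c_1,c_2>0$ below depend only on $M$.

**Theorem 4.** *For every $S\in\mathcal S(n,f,\mu)$ and $k\geq 1$, the procedure returns the rooted topology of $S$ with probability at least $1-\epsilon$, provided that*
$$
m\ \ge\ \frac{C_1}{f^2}\,\max\Big\{1,\ \frac{1}{\mu^4\,k\,(\eta^2+k-1)}\Big\}\,\log\frac n\epsilon .\tag{4}
$$

**Theorem 5.** *Let $f\le c_1$, $1\le k\le\mu^{-2}$ and $\epsilon<1/4$. Any method, even one that knows $Q$, that recovers the rooted topology of every $S\in\mathcal S(3,f,\mu)$ with probability at least $1-\epsilon$ requires*
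$$
m\ \ge\ \frac{c_2}{f^2\,\mu^4\,k\,(\eta^2+k-1)}\,\log\frac1{4\epsilon}.
$$

We prove these theorems in Appendices D and E. For $k\le\mu^{-2}$, the maximum in (4) is within a constant factor of its second term. The two bounds therefore match simultaneously in $f,\mu,k,\eta$ and $\epsilon\le 1/8$, which gives (1).

## 4 Discussion

For the unrooted tree, METAL succeeds with a total of $mk=O(f^{-2}\mu^{-2}\log n)$ sites when the loci have length one. Rooting behaves differently. By (1), the total is of order $f^{-2}\mu^{-4}/(\eta^2+k-1)$. A locus of $k$ sites contributes $k\eta^2$ through its individual sites and $k(k-1)$ through its pairs of sites. The total comes down to the METAL level only when $k$ reaches $\mu^{-2}$. Analyses that hold $\mu$ fixed and let $k$ grow do not see this quadratic regime; there the gain from longer loci is only a factor $\sqrt k$ [5], [11].

Our lower bound is a worst-case statement, attained with terminal branches of about one substitution per site. We have not tried to optimize the constants.

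Three questions remain open. (A) Theorem 1 assumes equal rates. When $\eta=0$ and $n\geq 4$, do single sites identify the root for generic unequal rates? (B) As in [1], all sites share the same rates. Does the identifiability in Theorem 2 survive unknown rate variation across sites? (C) Is the factor $\log n$ in (4) necessary?

## Appendix A: Proof of Theorem 1

We use the duality between the coalescent and the Wright–Fisher diffusion, which also underlies the likelihood computation in [15]. Let $\mu$ be the common rate. For a function $\vartheta$ of $j$ states, define a polynomial on the probability simplex by
$$\langle\vartheta\rangle(p)=\sum_{s_1,\dots,s_j}\vartheta(s_1,\dots,s_j)\,p_{s_1}\cdots p_{s_j}.$$
The Wright–Fisher generator
$$
\mathcal A=\frac12\sum_{r,s}p_r(\mathbf 1\{r=s\}-p_s)\,\partial_r\partial_s+\mu\sum_s(pQ)_s\,\partial_s
$$
preserves the finite-dimensional space of polynomials of degree at most $n$. Direct differentiation gives
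$$
\mathcal A\langle\vartheta\rangle=\sum_{i<i'}\big(\langle\vartheta_{ii'}\rangle-\langle\vartheta\rangle\big)+\mu\sum_i\langle Q_i\vartheta\rangle.\tag{5}
$$
Here $\vartheta_{ii'}$ is the function of $j-1$ states obtained by identifying arguments $i$ and $i'$, and $Q_i$ is $Q$ acting on argument $i$.

Fix a site pattern and a point $o$ of the species tree. Given the genealogy below $o$, let $\vartheta$ be the probability of the observed states below $o$, as a function of the states of the lineages present at $o$. Put $\ell_o=\mathbb E\langle\vartheta\rangle$. These polynomials obey three rules.

* At a leaf with observed state $s$, we have $\ell_o(p)=p_s$.
* At a speciation, the polynomials arriving from the two children are multiplied, by independence.
* Moving up a branch for time $t$ applies $e^{t\mathcal A}$, because the two sums in (5) are the infinitesimal effects on $\vartheta$ of coalescence and of substitution.

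Above the root, all lineages eventually merge and the substitution chain forgets its initial state. So, as $t\to\infty$, the function $e^{t\mathcal A}\ell_{\rm root}$ converges boundedly on the simplex to the probability of the pattern.

Now let all exchangeabilities equal $\rho$, so that $(pQ)_s=\rho(\pi_s-p_s)$. Let $\nu$ be the Dirichlet distribution with parameters $(2\mu\rho\pi_s)_s$. We use the classical fact (see [10], [16]) that
$$\int \ell\,\mathcal A\ell'\,d\nu=\int \ell'\mathcal A\ell\,d\nu\qquad\text{for all polynomials }\ell,\ell'.$$
In particular $\nu$ is invariant. The probability of the pattern is therefore
$$
\int\ell_{\rm root}\,d\nu=\int\big(e^{\tau_1\mathcal A}\ell_1\big)\big(e^{\tau_2\mathcal A}\ell_2\big)\,d\nu=\int\ell_1\;e^{(\tau_1+\tau_2)\mathcal A}\ell_2\,d\nu,
$$
where $\ell_1,\ell_2$ are the polynomials at the children of the root and $\tau_1,\tau_2$ are the lengths of its two branches. So the root can slide along its edge of the unrooted tree.

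If the first child is an internal vertex, the last integrand is the product of three polynomials, one arriving along each edge at that vertex. This product is the same whichever of the three edges contains the root. So the root can also pass through any internal vertex, and hence can reach every edge. ∎

## Appendix B: Proof of Theorem 2

We first write $K_Y^s$ in the eigenbasis of $Q$, then compute its coefficients, and finally bound their asymmetry. Throughout, $\zeta,\zeta_1,\zeta_2,\zeta_3$ are independent $\mathrm{Exp}(1)$ variables.

**The eigenbasis.** The unrooted gene tree on $A,B,C$ is a star. Let $a,b,c$ be the lengths of its arms, and for $x,y,z\geq 0$ define
$$
H(x,y,z)=\mathbb E\,e^{-xa-yb-zc}.
$$
Also let $T_{ijl}=\sum_s\pi_s\phi_i(s)\phi_j(s)\phi_l(s)$. This array is symmetric, and $T_{ij0}=\mathbf 1\{i=j\}$.

By reversibility we may start the substitution chain at the center of the star. Since $e^{aQ}(r,s)=\pi_s\sum_ie^{-\lambda_ia}\phi_i(r)\phi_i(s)$, we get
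$$
P^s_{ABC}(r,u)=\pi_r\pi_s\pi_u\sum_{i,j,l}T_{ijl}\,H(\lambda_i,\lambda_j,\lambda_l)\,\phi_i(r)\phi_j(s)\phi_l(u).
$$
Similarly, $P_{XY}(r,s)=\pi_r\pi_s\sum_i\mathbb E[e^{-\lambda_i\delta_{XY}}]\phi_i(r)\phi_i(s)$. Orthonormality then gives
$$
P_{XY}^{-1}(r,s)=\sum_i\frac{\phi_i(r)\phi_i(s)}{\mathbb E\,e^{-\lambda_i\delta_{XY}}}.\tag{6}
$$
Multiplying out, with $X=A$ and $Y\in\{B,C\}$,
$$
K_Y^s(r,u)=\pi_s\sum_{i,j,l}T_{ijl}\,R_Y(\lambda_i,\lambda_j,\lambda_l)\,\phi_i(r)\phi_j(s)\phi_l(u),\tag{7}
$$
where
$$
R_B(x,y,z)=\frac{H(x,y,z)}{H(x,x,0)\,H(0,z,z)},\qquad R_C(x,y,z)=\frac{H(x,z,y)}{H(x,0,x)\,H(0,z,z)}.
$$

**The coefficients.** Let $o_1$ be the most recent common ancestor of $A,B$ in $S$, and $o_2$ that of $A,B,C$. Measure coalescent time upwards from $o_1$, and let $\tau\ge f$ be the time of $o_2$. Let $g(t)$ be the integral of the mutation rate from $o_1$ up to time $t$, and put $h(t)=g(\tau+t)-g(\tau)$. Both functions have slopes in $[\mu_L,\mu_U]$.

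Let $a_0$ and $b_0$ be the rate-weighted distances from $A$ and $B$ to $o_1$. Define $c_0$ so that $c_0+g(\tau)$ is the rate-weighted distance from $C$ to $o_2$. If the two coalescences occur at times $t<t'$, then $(a,b,c)-(a_0,b_0,c_0)$ has entry $g(t)$ for the two leaves that merge first, and $2g(t')-g(t)$ for the third.

Let $F(x,y,z)$ be the analogue of $H$ for three lineages that start together at $o_2$, and let $G(x)=\mathbb E\,e^{-2xh(\zeta)}$. The function $F$ is symmetric, and $F(x,x,0)=G(x)$. Splitting according to whether $A$ and $B$ coalesce before time $\tau$,
$$
H(x,y,z)=e^{-xa_0-yb_0-zc_0}\Big\{e^{-2zg(\tau)}G(z)\int_0^\tau e^{-t-(x+y-z)g(t)}dt+e^{-\tau-(x+y+z)g(\tau)}F(x,y,z)\Big\}.\tag{8}
$$
For given $x,y,z$, put $\sigma=x+z-y$ and define
$$
w_x(t)=\begin{cases}e^{-2xg(t)},&t<\tau,\\ e^{-2xg(\tau)}G(x),&t\ge\tau,\end{cases}
\qquad
\omega(t)=\begin{cases}e^{\sigma g(t)},&t<\tau,\\[2pt] e^{\sigma g(\tau)}\dfrac{F(x,y,z)}{G(x)G(z)},&t\ge\tau.\end{cases}
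$$
The expression in braces in (8) equals $w_z(\tau)\,\mathbb E[w_x(\zeta)\omega(\zeta)]$. Moreover,
$$
H(x,x,0)=e^{-x(a_0+b_0)}\,\mathbb E\,w_x(\zeta),\quad H(0,z,z)=e^{-z(b_0+c_0)}w_z(\tau),\quad H(x,0,x)=e^{-x(a_0+c_0)}w_x(\tau).
$$
Therefore
$$
R_B(x,y,z)=e^{\sigma b_0}\,\frac{\mathbb E[w_x(\zeta)\,\omega(\zeta)]}{\mathbb E\,w_x(\zeta)},\tag{9}
$$
$$
R_C(x,y,z)=e^{\sigma c_0}\Big\{\frac{w_y(\tau)}{w_x(\tau)w_z(\tau)}\int_0^\tau e^{-t-\sigma g(t)}dt+e^{-\tau}\omega(\tau)\Big\}.\tag{10}
$$
Neither $\sigma$ nor $\omega$ changes when $x$ and $z$ are exchanged. So (10) is symmetric in $x$ and $z$, and (7) gives $\Gamma_C=0$.

**The asymmetry of $R_B$.** We need two claims, which are proved in Sections B.1 and B.2.

**Claim 1.** *Let $0<x,z\le\lambda_{q-1}$. Then:*

1. *$F(x,y,z)-G(x)G(z)\ge(x+z-y)\,\mu_L/(3D^3)$ whenever $0\le y\le x+z$;*
2. *$G(z)-G(x)\ge2(x-z)\,\mu_L/D^2$ whenever $x\ge z$;*
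3. *$G(x+z)-G(x)G(z)\ge xz\,\mu_L^2/(2D^4)$.*

**Claim 2.** *Let $d_{ijl}$ be the difference between the largest and the smallest of $\lambda_i,\lambda_j,\lambda_l$. Then*
$$\eta^2\le\sum_{i,j,l\ge1}T_{ijl}^2\,d_{ijl}^2\le3\eta^2 .$$

Take $\lambda_{q-1}\ge x\ge y\ge z\ge\lambda_1$, so that $\sigma\ge\lambda_1$, and let $\beta=w_z/w_x$. Put the two ratios given by (9) over a common denominator and symmetrize the resulting double integral. This gives
$$
R_B(z,y,x)-R_B(x,y,z)=\frac{e^{\sigma b_0}}{\mathbb Ew_x(\zeta)\,\mathbb Ew_z(\zeta)}\iint_{0<t<t'}e^{-t-t'}w_x(t)w_x(t')\,[\beta(t')-\beta(t)]\,[\omega(t')-\omega(t)]\,dt\,dt'.\tag{11}
$$
The factor in front is at least 1. On $[0,\tau)$, the slopes of $\beta$ and $\omega$ are at least $2(x-z)\mu_L$ and $\sigma\mu_L$, respectively. At $\tau$ they jump upwards by at least $2(x-z)\mu_L/D^2$ and $\sigma\mu_L/(3D^3)$, by Claim 1 and $G\le1$. After $\tau$ they are constant. Both functions are thus nondecreasing, and the integrand in (11) is nonnegative.

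Let $f_*=\min\{f,1\}$, and keep only the region $t<f_*$, $t'>t+1$. There, the interval $(t,t']$ either contains $\tau$, or lies in $[0,\tau)$ and has length at least 1. In both cases
$$
[\beta(t')-\beta(t)]\,[\omega(t')-\omega(t)]\ge\frac{2\lambda_1(x-z)\mu_L^2}{3D^5}.
$$
Since $G(x)\ge\mathbb Ee^{-2\Lambda\zeta}=1/D$, we have $e^{-t}w_x(t)\ge e^{-Dt}/D$ for all $t$. The remaining factors in the integrand therefore integrate over this region to at least $f_*e^{-3D}/D^3$. Hence
$$
R_B(z,y,x)-R_B(x,y,z)\ge\gamma\,(x-z),\qquad\text{where }\ \gamma=\frac{2\lambda_1e^{-3D}}{3D^8}\,\mu_L^2f_*.\tag{12}
$$

Finally, apply Parseval's identity to (7) and use $\pi_r\pi_u/\pi_s\le1/\pi_{\min}$. This gives
$$
\Gamma_B^2\ \ge\ \pi_{\min}\sum_{i,j,l}T_{ijl}^2\,\big[R_B(\lambda_l,\lambda_j,\lambda_i)-R_B(\lambda_i,\lambda_j,\lambda_l)\big]^2 .
$$
Keep the terms with $i\ge j\ge l\ge1$. Each such triple has at most six orderings, so (12) and Claim 2 yield
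$$\Gamma_B^2\ge\pi_{\min}\gamma^2\eta^2/6\ge\alpha_1^2 .$$
Exchanging the names of $A$ and $B$ gives the same bound for $\Gamma_A$. ∎

### B.1 Proof of Claim 1

*Part 1.* Let $G_t(x)=\mathbb E\,e^{-2x[h(t+\zeta)-h(t)]}$ and $\zeta_*=\min\{\zeta_1,\zeta_2,\zeta_3\}$. The first coalescence among three lineages occurs at an $\mathrm{Exp}(3)$ time and involves a uniformly chosen pair. So
$$
F(x,y,z)=\mathbb E\Big[e^{-(x+y+z)h(\zeta_*)}\;\frac{G_{\zeta_*}(x)+G_{\zeta_*}(z)+G_{\zeta_*}(y)}3\Big].
$$
On the other hand, the index that attains the minimum $\zeta_*$ is uniform and independent of $\zeta_*$. By the memoryless property,
$$
\mathbb E\big[e^{-2xh(\zeta_1)-2zh(\zeta_2)}\,\big|\,\zeta_*\big]=e^{-2(x+z)h(\zeta_*)}\;\frac{G_{\zeta_*}(x)+G_{\zeta_*}(z)+G_{\zeta_*}(x)G_{\zeta_*}(z)}3 .
$$
Two decreasing functions of one random variable are nonnegatively correlated, so $G_t(y)\ge G_t(x+z)\ge G_t(x)G_t(z)$. Comparing the two displays, with $\sigma=x+z-y\geq 0$,
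$$
F(x,y,z)\ge\mathbb E\big[e^{\sigma h(\zeta_*)}e^{-2xh(\zeta_1)-2zh(\zeta_2)}\big]\ge G(x)G(z)+\sigma\mu_L\,\mathbb E\big[\zeta_*e^{-2\Lambda(\zeta_1+\zeta_2)}\big].
$$
Writing $\zeta_*=\int_0^\infty\mathbf 1\{\zeta_*>t\}\,dt$, we find that the last expectation equals
$$\int_0^\infty e^{-t}\Big(\frac{e^{-Dt}}{D}\Big)^2dt=\frac1{D^2(1+2D)}\ge\frac1{3D^3}.$$

*Part 2.* For $x\le\lambda_{q-1}$,
$$-G'(x)=\mathbb E\big[2h(\zeta)e^{-2xh(\zeta)}\big]\ge2\mu_L\,\mathbb E\big[\zeta e^{-2\Lambda\zeta}\big]=2\mu_L/D^2 .$$

*Part 3.* The left side is the covariance of $e^{-2xh(\zeta)}$ and $e^{-2zh(\zeta)}$, which equals
$$
\iint_{0<t<t'}e^{-t-t'}\big[e^{-2xh(t)}-e^{-2xh(t')}\big]\big[e^{-2zh(t)}-e^{-2zh(t')}\big]\,dt\,dt'.
$$
The first bracket is at least $2x\mu_L(t'-t)e^{-2\Lambda t'}$, and the second obeys the same bound with $z$. So the integral is at least
$$\frac{8xz\mu_L^2}{(2+4\Lambda)(1+4\Lambda)^3}\ge\frac{xz\mu_L^2}{2D^4}.\qquad∎$$

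### B.2 Proof of Claim 2

The number $d_{ijl}^2$ is the largest of the three squared differences among $\lambda_i,\lambda_j,\lambda_l$. By the symmetry of $T$, it therefore suffices to prove that
$$
\sum_{i,j,l\ge1}T_{ijl}^2(\lambda_i-\lambda_j)^2=\eta^2.\tag{13}
$$
For $i\ne j$, Parseval's identity and $T_{ij0}=0$ give $\sum_{l\ge1}T_{ijl}^2=\sum_s\pi_s\phi_i(s)^2\phi_j(s)^2$. For a state $s$ and $p=0,1,2$, put
$$m_p=\sum_{i\ge1}\lambda_i^p\phi_i(s)^2,\qquad n_p=\sum_{r\ne s}\pi_r\rho_{sr}^p .$$
The left side of (13) is then $2\sum_s\pi_s(m_0m_2-m_1^2)$, while $\eta^2=2\sum_s(n_0n_2-n_1^2)$. The diagonal entries of $I$, $Q$ and $Q^2$ give
$$
\pi_sm_0=1-\pi_s=n_0,\qquad\pi_sm_1=n_1,\qquad\pi_sm_2=n_1^2+\pi_sn_2 .
$$
Hence $\pi_s(m_0m_2-m_1^2)=n_0n_2-n_1^2$, which proves (13). ∎

## Appendix C: Proof of Theorem 3

We keep the notation of Appendix B. By (6), the conditional mean of $W^j_{XY}$ given the gene tree is $\sum_ie^{-\lambda_i\delta_{XY}}/\mathbb Ee^{-\lambda_i\delta_{XY}}$. The two sites are conditionally independent, so
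$$
\Xi_Y=\sum_{i,l\ge1}\big[R_Y(\lambda_i,\lambda_i+\lambda_l,\lambda_l)-1\big].
$$
Fix $x=\lambda_i$, $z=\lambda_l$ and $y=x+z$. Then $\sigma=0$, and (9) and (10) become
$$
R_B-1=e^{-\tau}\,\frac{w_x(\tau)}{\mathbb Ew_x(\zeta)}\,\big[\omega(\tau)-1\big],
$$
$$
R_C-1=(1-e^{-\tau})\Big[\frac{G(x+z)}{G(x)G(z)}-1\Big]+e^{-\tau}\big[\omega(\tau)-1\big].
$$
The first expression involves neither $a_0$ nor $b_0$, so $\Xi_A=\Xi_B$.

Part 1 of Claim 1 gives $\omega(\tau)\ge1$. Also $w_x(\tau)\le\mathbb Ew_x(\zeta)$, because $w_x(\tau)$ is the minimum of $w_x$. Part 3 of Claim 1 and $G\le1$ now yield
$$R_C-R_B\ge(1-e^{-f})\,\frac{\lambda_i\lambda_l\,\mu_L^2}{2D^4}.$$
Summing over $i,l\ge1$ and using $\sum_i\lambda_i=-\operatorname{tr}Q$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

In this appendix and the next, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $M$. Since
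$$\lambda_i=\tfrac12\sum_{r\neq s}\pi_r\pi_s\rho_{rs}\,(\phi_i(r)-\phi_i(s))^2,$$
all nonzero eigenvalues lie in $[1/M,M]$. It follows that $q,\eta,D,\Lambda\Delta\lesssim1$, and that
$$\alpha_1\gtrsim\eta\mu^2f,\qquad\alpha_2\gtrsim\mu^2f .$$
We also have $\mathbb Ee^{-\lambda_i\delta_{XY}}\ge e^{-\Lambda\Delta}/D$, so (6) gives $\|P_{XY}^{-1}\|\lesssim1$.

Use one site from each of $m'$ loci. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/2$ all empirical three-leaf pattern frequencies are within
$$\theta=\sqrt{\log(4q^3n^3/\epsilon)/(2m')}$$
of their means. Suppose this event occurs and $\theta$ is below a small constant. Then every $\widehat P_{XY}$ is invertible, and $\|\widehat P_{XY}^{-1}-P_{XY}^{-1}\|\lesssim\theta$.

**Case (a): $k=1$.** Take $m'=m$. On the above event, $|\widehat\Gamma_Y-\Gamma_Y|\lesssim\theta$ for every triple and every $Y$. By (4), $\theta\lesssim C_1^{-1/2}\eta\mu^2f$. For $C_1$ large, $\theta$ is small enough and all errors are below $\alpha_1/2$. By Theorem 2, every triple is then resolved correctly.

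**Case (b): $k\ge2$.** Take $m'=\lfloor m/2\rfloor$, so that $\theta\lesssim C_1^{-1/2}f$. Condition on these $m'$ loci and assume the above event. The estimated scores are then bounded by a constant.

For a $q\times q$ matrix $N$, the conditional mean of $N(\chi_Y,\chi_X)$ given the gene tree is $u_N(\delta_{XY})$, where
$$u_N(\delta)=\operatorname{tr}\big(N\operatorname{diag}(\pi)e^{\delta Q}\big).$$
This is linear in $N$, and Lipschitz in $\delta\geq 0$ with constant $\lesssim\|N\|$. The distance $\delta_{XY}$ is a constant plus a nonnegative variable bounded by $2\mu_U$ times an $\mathrm{Exp}(1)$ variable. So, for an independent copy $\tilde\delta_{XY}$,
$$
\big\|u_N(\delta_{XY})-u_N(\tilde\delta_{XY})\big\|_{L^4}\lesssim\|N\|\,\mu.\tag{14}
$$

Given the two gene trees of a pair, $U_{XY}$ and $U'_{YZ}$ are independent and have variances $\lesssim1/k$. Their conditional means $\bar U$ and $\bar U'$ are differences of the form in (14), with $N=\widehat P_{XY}^{-1}$ and $N=\widehat P_{YZ}^{-1}$ respectively.

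Now $\mathbb EV_Y=\frac12\mathbb E[\bar U\bar U']$ is bilinear in these two matrices, and it equals $\Xi_Y$ when they are exact. By (14) and the Cauchy–Schwarz inequality,
$$
|\mathbb EV_Y-\Xi_Y|\lesssim\theta\mu^2,\qquad
\mathbb EV_Y^2\lesssim\mathbb E\big[(\bar U^2+k^{-1})(\bar U'^2+k^{-1})\big]\lesssim(\mu^2+k^{-1})^2 .
$$
For $C_1$ large, the bias is at most $\alpha_2/8$. Since $k(\eta^2+k-1)\lesssim k^2$, condition (4) with $C_1$ large also ensures that each group contains at least $256\,\mathbb EV_Y^2/\alpha_2^2$ pairs.

By Chebyshev's inequality, each group average is within $\alpha_2/8$ of $\mathbb EV_Y$ with probability at least $3/4$. By Hoeffding's inequality, the median is that close except with probability $\epsilon/(2n^3)$. There are at most $n^3$ choices of a triple and a middle leaf. So, with overall probability at least $1-\epsilon$, every $\Xi_Y$ is estimated to within $\alpha_2/4$. By Theorem 3, every triple is then resolved correctly. ∎

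## Appendix E: Proof of Theorem 5

We slide the root along a fixed unrooted tree and bound the Fisher information of its position.

Take the star on $A,B,C$ with three edges of length $1/\mu$, and give every population the rate $\mu$. For $0\le\tau\le f\le1/2$, let $S_\tau$ have its root on the edge to $C$, at distance $\tau$ from the center. Define $S'_\tau$ in the same way using the edge to $A$. Then $S_0=S_0'$, while $S_f$ and $S_f'$ belong to $\mathcal S(3,f,\mu)$ and have different rooted topologies.

Let $\mathbb P_\tau$ and $\mathbb P'_\tau$ be the corresponding laws of one locus. By symmetry, the two families have the same Fisher information
$$I(\tau)=\sum_\chi\dot{\mathbb P}_\tau(\chi)^2/\mathbb P_\tau(\chi),$$
where the dot denotes differentiation in $\tau$. The following bound is proved in Section E.1.

**Claim 3.** *$I(\tau)\lesssim\mu^4\,k\,(\eta^2+k-1)$ for $0\le\tau\le1/2$.*

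The derivative of $\sqrt{\mathbb P_\tau}$ has Euclidean norm $\frac12\sqrt{I(\tau)}$. Passing through $\mathbb P_0=\mathbb P_0'$, we get
$$
\mathsf h\triangleq\big\|\sqrt{\mathbb P_f}-\sqrt{\mathbb P'_f}\big\|_2^2\ \le\ f^2\sup_\tau I(\tau)\ \lesssim\ f^2\mu^4k(\eta^2+k-1).
$$
Since $k\le\mu^{-2}$, we have $\mathsf h\le1$ once $c_1$ is small enough. Then
$$\sum_\chi\sqrt{\mathbb P_f(\chi)\mathbb P'_f(\chi)}=1-\mathsf h/2\ge e^{-\mathsf h}.$$
We now apply Le Cam's inequality $\sum\min(P,P')\ge\frac12\big(\sum\sqrt{PP'}\big)^2$ to the laws of $m$ loci. It shows that the two error probabilities of any test sum to at least $\frac12e^{-2m\mathsf h}$. If both are at most $\epsilon$, then $m\ge\log(1/(4\epsilon))/(2\mathsf h)$, as required. ∎

### E.1 Proof of Claim 3

For $\xi\in[-\frac12,\infty)^3$, let $p_\xi$ be the law of one site on a star-shaped gene tree with arms $1+\mu\xi_1$, $1+\mu\xi_2$, $1+\mu\xi_3$.

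The matrix $Q$ is the sum of two commuting rate matrices with stationary law $\pi$, one of which resamples the state from $\pi$ at rate $1/M$. Thus $e^{aQ}(r,s)\ge(1-e^{-a/M})\pi_s$. All arms are at least $1/2$, and each derivative in $\xi$ brings a factor $\mu Q$. So, uniformly in $\xi$ and in the pattern,
$$
p_\xi\gtrsim1,\qquad|\partial_Jp_\xi|\lesssim\mu,\qquad|\partial_J\partial_{J'}p_\xi|\lesssim\mu^2\qquad(J,J'\in\{1,2,3\}).\tag{15}
$$
These bounds also justify the differentiations and integrations by parts below.

Let $e_1,e_2,e_3$ be the coordinate vectors, and put $e=(1,1,1)$ and $v=(1,1,-1)$. Let $\zeta_*\sim\mathrm{Exp}(3)$ and $\zeta\sim\mathrm{Exp}(1)$ be independent. For a function $\vartheta$ of the locus, write $\bar\vartheta(\xi)$ for its mean under $p_\xi^{\otimes k}$, and $\mathbb P_\tau(\vartheta)$ for its mean under $\mathbb P_\tau$. Splitting as in (8),
$$
\mathbb P_\tau(\vartheta)=\frac{e^{-\tau}}3\sum_{J=1}^3\mathbb E\,\bar\vartheta(\tau v+\zeta_*e+2\zeta e_J)+\int_0^\tau e^{-t}\,\mathbb E\,\bar\vartheta(tv+2\zeta e_3)\,dt.\tag{16}
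$$
Put $\psi(\xi)=\bar\vartheta(\tau v+\xi)$, and abbreviate
$$E_J\psi=\mathbb E\,\psi(\zeta_*e+2\zeta e_J),\qquad E_0\psi=\mathbb E\,\psi(\zeta_*e).$$
Differentiating (16), with $\partial_v$ the directional derivative,
$$
e^{\tau}\dot{\mathbb P}_\tau(\vartheta)=\frac13\sum_{J=1}^3E_J(\partial_v\psi-\psi)+\mathbb E\,\psi(2\zeta e_3).
$$

The key point is that the right side can be written using only second derivatives of $\psi$. Integration by parts against the exponential densities gives
$$
\mathbb E\,\psi(2\zeta e_3)=E_3\big(\psi-\tfrac13\partial_e\psi\big),\qquad E_J\psi=E_0\psi+2E_J\partial_J\psi.\tag{17}
$$
When these are substituted, the terms $E_0\psi$ cancel. What remains is $\sum_JE_J\partial_{u_J}\psi$, where
$$
u_1=\tfrac13(-1,1,-1),\qquad u_2=\tfrac13(1,-1,-1),\qquad u_3=\tfrac13(0,0,2).
$$
Apply the second identity in (17) once more, now to $\partial_{u_J}\psi$. Because $u_1+u_2+u_3=0$, the $E_0$ terms cancel again, and
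$$
\dot{\mathbb P}_\tau(\vartheta)=2e^{-\tau}\sum_{J=1}^3E_J\,\partial_J\partial_{u_J}\psi.\tag{18}
$$

**Case (a): $k\ge2$.** We have
$$
\frac{\partial_J\partial_{J'}p_\xi^{\otimes k}}{p_\xi^{\otimes k}}=\sum_j\frac{\partial_J\partial_{J'}p_\xi}{p_\xi}(\chi^j)+\sum_{j\ne j'}\frac{\partial_Jp_\xi}{p_\xi}(\chi^j)\,\frac{\partial_{J'}p_\xi}{p_\xi}(\chi^{j'}).
$$
Each ratio on the right has mean zero under $p_\xi$, so terms that involve different sets of sites are orthogonal. By (15), the whole expression has second moment $\lesssim k^2\mu^4$ under $p_\xi^{\otimes k}$. The Cauchy–Schwarz inequality then gives
$$|\partial_J\partial_{J'}\bar\vartheta(\xi)|\lesssim k\mu^2\,\big(\overline{\vartheta^2}(\xi)\big)^{1/2}.$$
Insert this in (18), use Jensen's inequality, and compare with the first term of (16) for $\vartheta^2$. The result is
$$|\dot{\mathbb P}_\tau(\vartheta)|\lesssim k\mu^2\,\mathbb P_\tau(\vartheta^2)^{1/2}\qquad\text{for every }\vartheta .$$
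Choosing $\vartheta=\dot{\mathbb P}_\tau/\mathbb P_\tau$ yields $I(\tau)\lesssim k^2\mu^4\le2k(k-1)\mu^4$.

**Case (b): $k=1$.** By (15), $\mathbb P_\tau\gtrsim1$, so Parseval's identity gives
$$I(\tau)\lesssim\sum_{i,j,l}\dot{\mathbb P}_\tau(\phi_i\otimes\phi_j\otimes\phi_l)^2 .$$
Take $\vartheta=\phi_i\otimes\phi_j\otimes\phi_l$ and put $(x,y,z)=\mu(\lambda_i,\lambda_j,\lambda_l)$. Then $\psi(\xi)$ is $T_{ijl}\,e^{-x\xi_1-y\xi_2-z\xi_3}$ times a constant in $(0,1]$. Writing $b(x)=x/(1+2x)$, we obtain from (18) that
$$
|\dot{\mathbb P}_\tau(\vartheta)|\le\frac{2\,|T_{ijl}|}{3+x+y+z}\,\Big|\,[b(x)-b(z)]\,(y-x-z)+[b(y)-b(z)]\,(x-y-z)\Big|.
$$
If one of the indices is 0, then $T_{ijl}\ne0$ forces the other two to be equal, and the right side vanishes. Otherwise, since $b$ is 1-Lipschitz on $[0,\infty)$, the right side is $\lesssim\mu^2|T_{ijl}|\,d_{ijl}$. Claim 2 now gives $I(\tau)\lesssim\mu^4\eta^2$. ∎
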